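# Composable Mapping Coresets via Ball Peeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bateni, Bhaskara, Lattanzi and Mirrokni showed that balanced $k$-clustering with any $\ell_p$ objective admits composable mapping coresets of size $\tilde O(k)$, and deduced constant-round distributed algorithms. Their construction solves a linear program and rounds it randomly. We prove their theorem with one greedy rule and one counting argument. The rule is to find the smallest ball holding about an $\epsilon/k$ fraction of the remaining points, move those points to its center, and repeat. The counting argument bounds the cost of the coreset and proves composability at the same time. The construction is deterministic, uses linear space, and does not depend on $p$.

## 1 Introduction

Clustering a data set that is spread over many machines usually begins by summarizing each machine's share. When cluster sizes are bounded, the summary must also record how many input points each representative stands for. The *mapping coresets* of Bateni et al. [1] do this by moving every point to one of a few locations. Moving points preserves cluster sizes, so only the total movement has to be controlled.

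The difficulty is that each machine sees one block of the input, while the total movement must be small compared with the optimum of the whole input. The main theorem of [1] says that $\tilde O(k)$ locations per block suffice. This paper gives a short proof of that theorem from first principles.

### 1.1 Our contributions

We prove Theorem 1 of [1] for every metric and all $k$, $L$ and $p$. The proof in [1] yields better constants than its statement claims, and we match those better constants (Table 1). For completeness, we also derive the MapReduce and streaming results. No proof below relies on a cited result.

| | Bateni et al. [1] | This paper |
|---|---|---|
| Mapping cost on one block | $(1+\epsilon)\mathrm{OPT}^p$ | the same |
| Mapping cost on a union | $(1+\epsilon)2^p\mathrm{OPT}^p$ | the same |
| Size | $8k\log n/\epsilon$ | $1+(1+1/\epsilon)k\ln n$ |
| Space | quadratic | linear |
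| Randomized | yes | no |
| Depends on $p$ | yes | no |

Table 1: The two constructions. In each row, OPT refers to the set being mapped.

**Techniques.** We compare *numbers of far points* in place of costs. Fix a distance $t$, and stop the algorithm when it first needs a radius above $t$. At that moment every candidate ball of radius $t$ holds few of the remaining points. So nearly all of them are more than $t$ away from any $k$ centers, and they are the only points that the algorithm can move by more than $t$. Integrating over $t$ gives the cost bound. For centers on other machines, the same argument works with the stopping radius doubled.

### 1.2 Related work

**Other routes to the theorem.** The proof in [1] adapts the LP rounding of Lin and Vitter [11]. It uses Markov's inequality, a union bound and a Chernoff bound. It then proves composability by transporting a fractional solution from the union into each block.

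The shortest alternative that we know how to assemble from the literature has three parts:

1. Compute an initial solution of bounded approximation ratio, for example by the farthest-point traversal of Gonzalez [5].
2. Repeatedly add the center that lowers the cost most, and show that the gap to the optimum shrinks geometrically, as in Hsu and Telgarsky [7]. The bound on the number of steps depends on the ratio from the first part.
3. Compare the optima of the blocks with the global optimum, as in Guha et al. [6].

The greedy algorithm of Young [14] needs no initial solution, but takes a target cost as input. Our proof needs no initial solution, no target cost, no recurrence for the cost and no comparison between optima. With a good initial solution, the route above does give smaller coresets than ours, though the theorem does not ask for this.

**Peeling.** The closest earlier work is the successive sampling of Mettu and Plaxton [12]. They sample centers, set aside a constant fraction of the points nearest to the sample, and repeat. They obtain a constant factor from a balls-and-bins analysis and a charging scheme that keeps different iterations from charging the same point. Feldman and Langberg [3] develop bicriteria algorithms of this kind in a general setting. Repeatedly removing a smallest ball with a *fixed* number of points is the quorum clustering of Carmi et al. [2].

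Our rule combines these two ideas. Its pigeonhole step is the one used for greedy set cover [8], and the factor 2 for outside centers is the standard one, used in [1, 6]. What we contribute is the analysis at a single threshold, which makes charging unnecessary, loses only $1+\epsilon$, and includes composability.

**Simultaneous guarantees.** It is known that $O(k\log n)$ centers can serve many objectives at once. See Kumar and Kleinberg [10], Goel and Meyerson [4], and the recent discussion by Pulyassary and Swamy [13]. We do not claim this phenomenon as new.

### 1.3 Organization

Section 2 fixes notation. Section 3 states the main theorem and its applications. Sections 4.1–4.3 contain the whole proof of the main theorem, and Section 4.4 proves the applications.

## 2 Preliminaries

All points lie in a metric space whose distance $d$ is available through an oracle. We write $B(c,r)$ for the closed ball of radius $r$ around $c$, and $d(v,C)=\min_{z\in C}d(v,z)$. Space is measured in words, each holding a point, a distance or a count.

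Point sets may be multisets. Copies of a *location* are treated as different points at distance zero, and cardinalities and unions count multiplicity. For numbers $a_v$ indexed by points, $\|a_v\|_p$ denotes the $\ell_p$ norm of the vector $(a_v)_v$, where $1\le p\le\infty$. The definitions in this section and the next are those of [1].

**Definition 1** (Balanced clustering). *An $L$-balanced $k$-clustering of $V$ partitions $V$ into at most $k$ clusters of at most $L$ points each, and picks a center in each cluster. Its cost is $\|d(v,c(v))\|_p$, where $c(v)$ is the center of the cluster of $v$. The least cost is $\mathrm{OPT}(V)$, which is infinite if there is no such clustering.*

**Definition 2** (Mapping). *A mapping is a bijection $f$ from $V$ to a multiset $S$. For finite $p$, its cost is $\sum_{v\in V}d(v,f(v))^p$.*

Any function $f:V\to V$ gives a mapping: put one copy of $f(v)$ into $S$ for each $v\in V$.

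## 3 The framework

Fix $\epsilon>0$.

**Definition 3** (Composable mapping coresets). *A $\delta$-mapping coreset of $V$ is a multiset $S$ on locations of $V$, together with a mapping from $V$ to $S$ of cost at most $(1+\epsilon)\delta\,\mathrm{OPT}(V)^p$. Its size is its number of locations. Such coresets of $V_1,\dots,V_m$ are composable if their union is a $2^p\delta$-mapping coreset of $\bigcup_i V_i$.*

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given $k$, $\epsilon$ and a multiset $V$ of $n$ points, maps $V$ to at most $1+(1+1/\epsilon)k\ln n$ of its locations. It uses space linear in the number of locations of $V$. For all $L$ and all $1\le p<\infty$, the following hold.*

*(a) The mapping has cost at most $(1+\epsilon)\,\mathrm{OPT}(V)^p$.*

*(b) If the algorithm is run separately on any $V_1,\dots,V_m$, the mappings have total cost at most $(1+\epsilon)\,2^p\,\mathrm{OPT}(\bigcup_iV_i)^p$.*

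*For $p=\infty$, no point moves more than $\mathrm{OPT}(V)$ in (a), or more than $2\,\mathrm{OPT}(\bigcup_iV_i)$ in (b).*

Thus the algorithm produces composable $1$-mapping coresets of size $\tilde O(k)$. In particular they are composable $2^p$-mapping coresets, which is the assertion of [1, Theorem 1].

### 3.1 Clustering via mapping coresets

A clustering can be carried across a mapping in either direction. The next statement and its proof are those of [1, Theorems 2 and 3], rewritten in terms of norms.

**Theorem 2.** *Let $h:A\to A'$ be a mapping and let $\mu=\|d(a,h(a))\|_p$. Given a clustering of $A$ of cost $X$, apply $h$ to each cluster, and take as its new center the member closest to the old center. The result has the same cluster sizes, and its cost is at most $2(X+\mu)$.*

### 3.2 Balanced clustering in MapReduce

In the model of Karloff et al. [9] there are $O(n^{1-\gamma})$ machines with $O(n^{1-\gamma})$ memory each, where $\gamma>0$ is a sufficiently small constant. For us $\gamma\le1/3$ is small enough.

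Following [1], we assume a *space-efficient* sequential $\alpha$-approximation algorithm, which we call the solver. On a multiset with $q$ locations it uses space $O(q^2k^b)$, for a constant $b\ge0$. It reports the centers and the number of copies of each location in each cluster.

**Theorem 3.** *Let $\eta>\gamma$ be a constant and suppose $k^{2+b}<n^{1-\eta}$. Then $L$-balanced $k$-clustering has a $(64\alpha+30)$-approximation in a constant number of MapReduce rounds. If the solver exceeds the number or the size of the clusters by a constant factor, the same holds with the same excess.*

**Remark.** The memory analysis of [1, Theorem 4] treats the factor $k^b$ as a constant. This is the case $b=0$, in which our condition is exactly their range $k<n^{(1-\eta)/2}$.

### 3.3 Balanced clustering on a stream

**Theorem 4.** *Under the hypotheses of Theorem 3, the same guarantee can be obtained in two passes over the input, using space $O(n^{1-\gamma})$.*

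## 4 Coresets and analysis

### 4.1 Constructing the coreset

Let $\theta=\dfrac{\epsilon}{(1+\epsilon)k}$, so that $1-k\theta=\dfrac1{1+\epsilon}$.

> **Peel**$(V)$. Start with $U=V$, and repeat the following step until $U$ is empty.
>
> Among the balls centered in $V$ that contain at least $\theta|U|$ points of $U$, take one of smallest radius. Let $f$ send the points of $U$ in this ball to its center, and delete them from $U$.

**Size.** Each step shrinks $U$ to at most $1-\theta$ times its size, and the last step starts with at least one point. If there are $s$ steps, then $1\le n(1-\theta)^{s-1}\le ne^{-\theta(s-1)}$. Hence $s\le1+\theta^{-1}\ln n$, which is the size claimed in Theorem 1.

**Space.** To perform a step, try the centers one at a time, sorting the remaining locations by their distance from the center. All copies of a location are deleted together, so a constant number of words per location suffices.

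### 4.2 Comparing costs

**Lemma 5.** *Let $C$ be a nonempty set of at most $k$ points of the metric space. Put $\lambda=1$ if $C\subseteq V$, and $\lambda=2$ otherwise. Then for every $t\ge0$,*
$$
\bigl|\{v\in V: d(v,f(v))>\lambda t\}\bigr|\;\le\;(1+\epsilon)\,\bigl|\{v\in V: d(v,C)>t\}\bigr|. \tag{1}
$$

*Proof.* If no step uses a radius above $\lambda t$, the left side is zero. Otherwise, consider $U$ at the start of the first such step. The points deleted earlier moved by at most $\lambda t$, so the left side is at most $|U|$.

For each $z\in C$, the set $U\cap B(z,t)$, if nonempty, lies in a ball of radius $\lambda t$ centered in $V$. Indeed, we can center it at $z$ when $\lambda=1$, and at any point of the set when $\lambda=2$. Since the step needed a larger radius, this set has fewer than $\theta|U|$ points. Therefore at least $(1-k\theta)|U|=|U|/(1+\epsilon)$ points of $U$ are farther than $t$ from $C$. ∎

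Nonnegative numbers satisfy $\sum_v a_v^p=\int_0^\infty pt^{p-1}\,|\{v:a_v>t\}|\,dt$. Multiplying (1) by $pt^{p-1}$ and integrating therefore gives
$$
\sum_{v\in V}d(v,f(v))^p\;\le\;(1+\epsilon)\,\lambda^p\sum_{v\in V}d(v,C)^p. \tag{2}
$$
For $p=\infty$, taking $t=\max_v d(v,C)$ in (1) gives
$$
\max_{v\in V} d(v,f(v))\;\le\;\lambda\max_{v\in V}d(v,C). \tag{3}
$$

### 4.3 Composability

*Proof of Theorem 1.* A clustering with center set $C$, balanced or not, costs at least $\|d(v,C)\|_p$. For (a), apply (2) to the optimal centers of $V$, for which $\lambda=1$. For (b), let $C$ be the optimal centers of $\bigcup_iV_i$. Apply (2) to each $V_i$ with this same $C$, use $\lambda\le2$, and add the inequalities. For $p=\infty$, use (3) in the same way. ∎

**Remark.** The analysis in [1] bounds the mapping cost by the value of the $k$-median LP, and our argument gives this as well. Suppose that $0\le x_{uz}\le y_z$, that $\sum_z x_{uz}=1$ for each $u$, and that $\sum_zy_z\le k$. Take $\lambda=1$ if $y$ is supported on $V$, and $\lambda=2$ otherwise. The last sentence of the proof of Lemma 5 becomes
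$$
\sum_{u\in U}\ \sum_{z:\,d(u,z)>t}x_{uz}\;\ge\;|U|-\sum_z y_z\,|U\cap B(z,t)|\;\ge\;\frac{|U|}{1+\epsilon}.
$$
So (2) holds with $\sum_z x_{vz}d(v,z)^p$ in place of $d(v,C)^p$.

### 4.4 Wrapping up

*Proof of Theorem 2.* Let $c$ and $c'$ be the old and new centers of the cluster of $a$. By the choice of $c'$,
$$
d(h(a),c')\le d(h(a),c)+d(c,c')\le 2\,d(h(a),c)\le 2\bigl(d(a,c)+d(a,h(a))\bigr).
$$
Now take $\ell_p$ norms. ∎

*Proof of Theorem 3.* We follow the scheme of [1]. Run Peel with $\epsilon=1/2$, so that each coreset has at most $s=1+3k\ln n$ locations. Split $V$ evenly into $m=\lceil n^\gamma\rceil$ blocks, one per machine, and use one more machine as a coordinator.

1. Each machine peels its block and sends the locations and multiplicities to the coordinator. Let $f:V\to S$ be the union of these mappings.
2. The coordinator peels $S$, obtaining $g:S\to T$, and runs the solver on $T$. It pulls the clustering back through $g$. Each machine is sent the solver's centers and the number of copies of each of its coreset locations in each cluster.
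3. Each machine assigns its points to clusters according to these counts. For each cluster that meets its block, it reports the local member closest to the solver's center.
4. For each cluster, the coordinator makes the closest reported member the final center.

*Memory.* A block has $O(n^{1-\gamma})$ points, and Peel uses linear space. The solver's output has $O(sk)$ entries.

To pull this output back at a location $y$ of $T$, form two lists. One holds the (block, location) pairs that $g$ sends to $y$, with their multiplicities. The other holds the clusters, with their counts at $y$. The lists have the same total, so we can match them greedily, exhausting at least one entry with each match. Over all $y$, this produces $O(ms+sk)$ nonzero counts.

The coordinator therefore needs space $O(ms+s^2k^b)$. Here $s^2k^b=O(n^{1-\eta}\log^2n)$ and $ms=O(n^{\gamma+(1-\eta)/2}\log n)$. Both are $O(n^{1-\gamma})$, because $\eta>\gamma$ and
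$$
\gamma+\tfrac{1-\eta}{2}<\tfrac{1+\gamma}{2}\le1-\gamma .
$$

*Cost.* Write $\mathrm{OPT}=\mathrm{OPT}(V)$, and let $C$ be the optimal centers. Since $2(1+\epsilon)^{1/p}\le3$, Theorem 1(b) gives $\|d(v,f(v))\|_p\le3\,\mathrm{OPT}$. Hence $\|d(f(v),C)\|_p\le4\,\mathrm{OPT}$. By (2) or (3), applied to $S$ and $C$, the movement under $g$ has norm at most $12\,\mathrm{OPT}$. So $h=g\circ f$ has $\mu\le15\,\mathrm{OPT}$.

Theorem 2 applied to $h$ gives $\mathrm{OPT}(T)\le32\,\mathrm{OPT}$, so the solver's clustering costs at most $32\alpha\,\mathrm{OPT}$. Steps 2–4 carry out Theorem 2 for $h^{-1}$. They preserve the number and the sizes of the clusters, and the final cost is at most $2(32\alpha+15)\,\mathrm{OPT}$. ∎

*Proof of Theorem 4.* Take the blocks to be consecutive segments of the stream, and hold one block in memory at a time. The first pass performs step 1, and step 2 is run when it ends. Since Peel is deterministic, the second pass can recompute the mapping of each block and perform step 3, writing out the cluster labels as it goes. Step 4 then gives the centers. The space used is that of one block and the coordinator. ∎
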